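\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\dyr}{\dot y_{\rm ref}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ddt}{\tfrac{\rm d}{{\rm d}t}}
\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\title{Funnel control of the Fokker-Planck equation on bounded domains:\\ the role of boundary curvature}
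\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask on which smooth bounded domains the mean of a reflected Ornstein-Uhlenbeck process can be kept in a prescribed funnel by a spatially uniform force. Initial densities are assumed to be bounded, and funnels to stay in a compact subset of the convex hull of the domain. The answer depends on the smallest principal curvature $\kappa$ along the part $\Sigma$ of the boundary that lies inside the convex hull. If $\kappa<0$ on $\Sigma$, as for convex domains and solid tori, then the funnel controller with its standard design functions is feasible for every nonzero scalar input gain. If $\kappa\ge0$ on an open piece of $\Sigma$, then there are data for which no input achieves the objective. In the plane, tracking is always possible, for funnels whose width is bounded below, if and only if the outer boundary is convex and all holes are strictly convex. We also show that, with monotone feedback gain, a positive definite input matrix that is not scalar leads to finite escape time for some data on every such domain. All results hold for arbitrary smooth drifts.
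\end{abstract}

\section{Introduction}

The subject of this paper is output tracking for the mean value of a diffusion process that is confined by walls. On the whole space, this problem was solved by Berger~\cite{Berg21} for the Ornstein-Uhlenbeck process with drift $g(u)-\Gamma x$. If $g$ has a high-gain property, then the funnel controller
\begin{equation}\label{eq:con}
 u(t)=(N\circ\alpha)\big(|w(t)|^2\big)\,w(t),\qquad w(t)=\varphi(t)\big(y(t)-\yr(t)\big),
\end{equation}
keeps the mean $y$ within distance $1/\varphi$ of a reference $\yr$, without knowledge of the system parameters. The standard design functions are $N(s)=s\cos s$ and $\alpha(s)=1/(1-s)$. Bounded domains are deliberately avoided in~\cite{Berg21}, and the proof depends on this choice, since on $\R^n$ the mean obeys a closed ordinary differential equation.

We ask on which bounded domains $\Omega$ the result survives if the process is reflected at the boundary. Write $v=g(u)$ for the applied force and $b$ for the uncontrolled drift. The density then solves
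\begin{equation}\label{eq:FP}
 \dot p=-\div J,\quad J=p\,(b+v(t))-c\nabla p\ \text{ in }\Omega,\qquad J\cdot\nn=0\ \text{ on }\partial\Omega,\qquad p(0)=p_0,
\end{equation}
and the output $y(t)=\int_\Omega x\,p(t,x)\dd x$ satisfies
\begin{equation}\label{eq:y}
 \dot y=v+\int_\Omega b\,p\dd x-c\int_{\partial\Omega}p\,\nn\dd S.
\end{equation}
The last term is not a bounded perturbation. A strong force presses the mass against the wall, and the wall responds with a force of the same order.

The answer is geometric. Let $\kappa$ be the smallest principal curvature of $\partial\Omega$, with the sign convention that $\kappa>0$ for a ball. Call
\[
 \Sigma:=\partial\Omega\cap\conv\Omega
\]
the \emph{inner boundary}. For the admissible data of Subsection~\ref{Ssec:obj}, which essentially consist of a bounded density and a funnel inside $\conv\Omega$, we prove the following.
\begin{enumerate}
\item If $\kappa<0$ on $\Sigma$, then~\eqref{eq:con} with the standard design functions is feasible for $g(u)=\beta u$ and every $\beta\neq0$. Input and density remain bounded, even if the funnel shrinks to a point (Theorem~\ref{Thm:main}).
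\item If $\kappa\ge0$ on a nonempty open subset of $\Sigma$, then for some data no input, however large, keeps the error in the funnel (Theorem~\ref{Thm:trap}).
\item In the plane, for $g={\rm id}$ and bounded $\varphi$, tracking is possible for all data if, and only if, $\Omega$ is convex apart from finitely many strictly convex holes. In this case a single funnel controller achieves it (Corollary~\ref{Cor:plane}).
\item The high-gain property of $g$ is no longer sufficient, even on a ball. For $N(s)=-s$, every positive definite input matrix that is not a multiple of the identity leads to finite escape time for some data (Proposition~\ref{Prop:matrix}).
\end{enumerate}
Thus a disc may be perforated by any number of round holes, while an arbitrarily shallow dent in its rim makes tracking impossible for some data. For $n\ge3$, statements (i) and (ii) leave out only the case that $\kappa\le0$ on $\Sigma$ with a nonempty, nowhere dense zero set. We settle this case for strictly convex holes (Theorem~\ref{Thm:holes}), but not in general.

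Funnel control originates in~\cite{IlchRyan02}, and the form~\eqref{eq:con} is from~\cite{BergIlch21}. Berger and N\"uske~\cite{BergNusk22} treat the mean of Langevin dynamics with a modified controller, again on $\R^n$. Feedback stabilization of Fokker-Planck equations with reflecting boundary is studied in~\cite{BreiKuni18}. Steering a mean position past obstacles by one uniform input is also a basic task in swarm robotics, see e.g.~\cite{Shah17}. The closest earlier result that we know is due to Dreyer, Huth, Mielke, Rehberg and Winkler~\cite{DreyHuth15}. They prove global existence for a Fokker-Planck equation on a compact interval, where the mean is prescribed and the force is its Lagrange multiplier; see~\cite{EberNiet17} for the real line. From these works we take the idea of absorbing the work of the force by the entropy dissipation. Corollary~\ref{Cor:exact} extends global solvability of the problem with prescribed mean to higher dimensions if $\kappa<0$ on $\Sigma$, and Theorem~\ref{Thm:trap} shows that it fails on general domains.

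The new difficulty on a nonconvex domain is that mass can balance at a critical point of $x\mapsto v\cdot x$ on $\partial\Omega$ which is not a maximum. There the dissipation is only of order $|v|$, which is too small to absorb the work of the force. A related effect of saddle points on logarithmic Sobolev constants is discussed in~\cite{ChewStro24}. It is a classical principle that noise drives a process away from unstable equilibria~\cite{Pema90}. We need a quantitative version for forces that vary arbitrarily fast, and we obtain it by adding to the entropy the entropies of finitely many one-dimensional marginals, taken along components of the normal field. Finally, $\kappa\le0$ on $\Sigma$ means that every nondegenerate local maximum of a linear function on $\Ob$ is global. Conditions of this kind are familiar from the theory of tight sets~\cite{Banc71}.

\subsection{Nomenclature}

We write $\|\cdot\|_r$ for the norm of $L^r$ and $\B(x,r)$ for an open ball. Integrals without indicated domain and variable are over $\Omega$. The letter $C$ denotes positive constants that may change from line to line.

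Throughout, $n\ge2$ and $\Omega\subset\R^n$ is a bounded connected open set with $C^\infty$ boundary and diameter $d$. The distance $h(x)=\dist(x,\partial\Omega)$ is smooth in a collar $\{x\in\Ob\mid h(x)\le h_0\}$. There we extend the outward unit normal by $\nn=-\nabla h$, and $\pi(x)=x+h(x)\nn(x)$ is the nearest boundary point. The matrix $\nabla\nn$ is symmetric and annihilates $\nn$. For $x\in\partial\Omega$, $\kappa(x)$ is its smallest eigenvalue on the tangent space. The set $\conv\Omega$ is open, and a boundary point belongs to $\Sigma$ exactly if it does not maximize a nonzero linear function on $\Ob$.

\subsection{The reflected process}

We fix $c>0$ and $b\in C^\infty(\Ob;\R^n)$; the Ornstein-Uhlenbeck case is $b(x)=-\Gamma x$. For locally bounded $v$, equation~\eqref{eq:FP} describes the law of the solution of
\begin{equation}\label{eq:SDE}
 {\rm d}X_t=\big(b(X_t)+v(t)\big)\dd t+\sqrt{2c}\dd W_t-\nn(X_t)\dd L_t,\qquad X_t\in\Ob,
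\end{equation}
where $W$ is a Wiener process and the nondecreasing process $L$ grows only while $X_t\in\partial\Omega$, see~\cite{LionSzni84}. The additive disturbances of~\cite{Berg21} are not considered, since our arguments need $p\ge0$.

\subsection{Control objective}\label{Ssec:obj}

We call the data $(p_0,\yr,\varphi)$ \emph{admissible}, if
\begin{enumerate}
\item $p_0\in L^\infty(\Omega)$ is a probability density and $\yr\in W^{1,\infty}(\R_{\ge0};\R^n)$,
\item $\varphi\in C^1(\R_{\ge0};\R)$, $\inf\varphi>0$, $\dot\varphi/\varphi$ is bounded and $|w(0)|<1$,
\item a compact set $K\subset\conv\Omega$ contains the balls $\B(\yr(t),1/\varphi(t))$ for all $t\ge0$.
\end{enumerate}
The last condition reflects that the mean always lies in $\conv\Omega$. The objective is $|w(t)|<1$ for all $t\ge0$. A feedback is \emph{feasible} for given data, if the closed-loop system has a unique global solution and $\sup_{t\ge0}|w(t)|<1$. The input~\eqref{eq:con} is then bounded.

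\subsection{Organization of the present paper}

Section~\ref{Sec:sol} contains the solution concept and basic estimates. The two obstructions to tracking are derived in Section~\ref{Sec:obs}. In Section~\ref{Sec:diss} we prove a dissipation inequality for arbitrary inputs. The feasibility results and the characterization in the plane follow in Section~\ref{Sec:fun}, and Section~\ref{Sec:ex} gives examples.

\section{Solutions and their properties}\label{Sec:sol}

For $v\in L^\infty(0,T;\R^n)$ and a bounded probability density $p_0$, equation~\eqref{eq:FP} has a unique weak solution $p\in L^2(0,T;W^{1,2}(\Omega))$ with $\dot p\in L^2(0,T;W^{1,2}(\Omega)')$. It is bounded, each $p(t)$ is a probability density, and~\eqref{eq:y} holds. In particular, $y$ is Lipschitz continuous. We refer to~\cite[Chs.~III, IV]{LSU68} for the linear theory. The energy estimate for two solutions reads
\begin{equation}\label{eq:stab}
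 \ddt\|p-\tilde p\|_2^2+c\|\nabla(p-\tilde p)\|_2^2\le C\big(\|p-\tilde p\|_2^2+|v-\tilde v|^2\big),
\end{equation}
where $C$ depends on bounds for $v$ and $\|\tilde p\|_2$. By~\cite[Lem.~1.3]{Wink10} and duality, the Neumann heat semigroup satisfies
\[
 \|e^{cs\Delta}f\|_\infty\le Cs^{-1/4}\|f\|_{2n},\qquad \|e^{cs\Delta}\div F\|_\infty\le Cs^{-3/4}\|F\|_{2n},\qquad 0<s\le1,
\]
where $\div F$ stands for the functional $\psi\mapsto-\int F\cdot\nabla\psi$. Variation of constants therefore gives, for $0<\tau\le\min\{t,1\}$,
\begin{equation}\label{eq:duh}
 \|p(t)\|_\infty\le\|e^{c\tau\Delta}p(t-\tau)\|_\infty+C\tau^{1/4}\sup_{[t-\tau,t]}(1+|v|)\|p\|_{2n}.
\end{equation}
In particular, $\limsup_{t\to0}\|p(t)\|_\infty\le\|p_0\|_\infty$. We call a solution \emph{classical}, if $v$ is continuous and, for $t>0$, $p$ is positive and of class $C^{1,2}$ up to the boundary.

\begin{lemma}\label{Lem:local}
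Let the data be admissible and $f\in C^1(\B(0,1);\R^n)$. Then~\eqref{eq:FP} with $v=f(w)$ has a unique maximal solution, defined on an interval $[0,\omega)$. It is classical, and $\sup_{[0,\omega)}|w|<1$ implies $\omega=\infty$.
\end{lemma}
\begin{proof}
By~\eqref{eq:y} and~\eqref{eq:stab}, for small $\tau$ the map $y\mapsto v\mapsto p\mapsto y$ is a contraction of a small closed ball around the constant function $y(0)$ in $C([0,\tau];\R^n)$. This yields a unique maximal solution. If $\omega<\infty$ and $\sup|w|<1$, then $v$ is bounded, so $p$ extends to $[0,\omega]$ and the construction can be restarted, a contradiction. Since $v$ is locally Lipschitz continuous, Schauder theory gives the asserted regularity. Positivity follows from the strong maximum principle and Hopf's lemma.
\end{proof}

Fix a smooth nonincreasing function $\zeta$ with $\zeta(s)=1-s$ near $0$ and $\zeta(s)=0$ for $s\ge h_0$. The vector field $m:=\zeta(h)\nn$ is smooth on $\Ob$, and every unit vector $\nu$ satisfies
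\begin{equation}\label{eq:m}
 h\le C(1-|m|)\le C|\nu-m|\ \text{ in }\Ob,\qquad |\nu-\nn|\le2|\nu-m|\ \text{ in the collar}.
\end{equation}
For a classical solution we write $v=|v|\nu$ with $|\nu|=1$ and define
\begin{gather*}
 j:=v-c\nabla\log p,\qquad \rho:=|j|+|v|\,|\nu-m|,\qquad a^2:=\int|\nu-m|^2p,\\
 H:=\int p\log p,\qquad D:=\int|j|^2p,\qquad R:=1+D+|v|,\qquad M:=\min\{R,1+\|p\|_\infty\}.
\end{gather*}
Then $J=p(b+j)$. The number $a\ge0$ is small if most of the mass is close to boundary points with normal $\nu$.

\begin{lemma}\label{Lem:basic}
There are constants $C,C_0$, depending only on $\Omega,b,c$, such that every classical solution satisfies, for $t>0$,
\begin{enumerate}
\item $c\dot H\le v\cdot\dot y-\frac34D+C$,
\item $|v|^2a^2\le\int\rho^2p\le C_0R$,
\item $\|\nabla p\|_1\le CR$ and $-C\le H\le C\log(2M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $c\dot H=\int(v-j)\cdot J=v\cdot\dot y-D-\int j\cdot b\,p$, which gives~(i).

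We show (ii). Note that $(\nu-m)\cdot\nn\le0$ on $\partial\Omega$, and that $\nu\cdot(\nu-m)\ge\frac12|\nu-m|^2$ because $|m|\le1$. Integration by parts yields
\[
 a\sqrt D\ge\int j\cdot(\nu-m)\,p\ge\tfrac12|v|a^2-c\|\div m\|_\infty.
\]
Multiplying by $2|v|$ and using Young's inequality, we find $|v|^2a^2\le4D+C|v|$. This implies~(ii).

For (iii), observe that $c\|\nabla p\|_1\le|v|+\sqrt D$. By Jensen's inequality, $-\log|\Omega|\le H\le n\log\|p\|_{n/(n-1)}$. The last norm is at most $C\|p\|_\infty$, and by Sobolev's inequality it is at most $CR$.
\end{proof}

\section{Obstructions to tracking}\label{Sec:obs}

We first show that the mean cannot be forced quickly through a locally convex piece of the inner boundary. The proof uses that reflection in a convex set does not increase distances, an observation that goes back to Tanaka~\cite{Tana79}.

\begin{theorem}\label{Thm:trap}
Assume that $\kappa\ge0$ on a nonempty relatively open subset of $\Sigma$. Then there exist $T>0$ and smooth admissible data, with constant $\varphi$ and $w(0)=0$, such that
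\[
 \forall\,v\in L^\infty(0,T;\R^n)\ \ \exists\,t\in[0,T]:\quad|w(t)|\ge1.
\]
If $\kappa>0$ at some point of $\Sigma$, then the data can be chosen with $K\subset\Omega$.
\end{theorem}
\begin{proof}
\emph{Step 1}: We choose points $x_i\in\partial\Omega$ with a common normal $\nu$ and weights $\mu_i>0$ with sum one, and we set $\bar x=\sum_i\mu_ix_i$. For the first assertion take a single point $x_1$ of the given open set.

For the second assertion start with $x_1\in\Sigma$ such that $\kappa(x_1)>0$. The Gauss map is a local diffeomorphism at $x_1$, so by Sard's theorem we may assume that $\nu=\nn(x_1)$ is a regular value. Let $x_2$ maximize $\nu\cdot x$ on $\Ob$. Then $\nn(x_2)=\nu$, $\kappa(x_2)>0$ and $\nu\cdot(x_1-x_2)<0$. Hence $\bar x\in\Omega$ for small $\mu_1$.

Choose $r>0$ so small that the sets $\Ob\cap\B(x_i,2r)$ are convex. On these sets $\nu\cdot(x_i-x)\ge0$, and in the second case we may assume that $\nu\cdot(x_i-x)\ge|x-x_i|^2/C$. In both cases it follows, for small $\eps\in(0,\min\{r,d\})$, that
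\begin{equation}\label{eq:rigid}
 z_i\in\Ob,\quad|z_i-x_i|\le r,\quad\Big|\sum\nolimits_i\mu_iz_i-\bar x\Big|\le6\eps\qquad\Longrightarrow\qquad|z_i-x_i|<r\ \text{ for all }i.
\end{equation}
We may also assume that $K:=\overline{\B}(\bar x,4\eps)$ lies in $\conv\Omega$, and in the second case in $\Omega$.

\emph{Step 2}: We define the data. Let $T$ be given by $(1+2nc+2\eps\|b\|_\infty)T=\eps^3/d$. Set $p_0=\sum_i\mu_ip_{0,i}$ with smooth probability densities $p_{0,i}$ supported in $\Omega\cap\B(x_i,\sqrt T)$. Let $\varphi=1/\eps$, and let $\yr$ be a smooth curve in $\overline\B(\bar x,3\eps)$ with $\yr(0)=y(0)$ and $\yr(t)=\bar x+3\eps\nu$ for $t\ge T$.

\emph{Step 3}: Fix $v$. Let $X^i$ solve~\eqref{eq:SDE} with initial density $p_{0,i}$, and let $Z^i$ be the deterministic solution of~\eqref{eq:SDE} with $b=0$, $c=0$ and $Z^i_0=x_i$. Let $t_1$ be the first time at which $|Z^i_t-x_i|=r$ for some $i$, or $t_1=T$ if this does not happen in $[0,T]$. Let $\sigma_i$ be the first time at which $|X^i_t-Z^i_t|\ge\eps$. Up to time $t_1\wedge\sigma_i$, both $X^i$ and $Z^i$ lie in the convex set $\Ob\cap\B(x_i,2r)$. Hence both reflection terms in It\^o's formula for $|X^i-Z^i|^2$ are nonpositive. Since $v$ cancels,
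\[
 \eps^2\,\mathbb P(\sigma_i\le t_1)\le\mathbb E\big|X^i_{t_1\wedge\sigma_i}-Z^i_{t_1\wedge\sigma_i}\big|^2\le T+(2nc+2\eps\|b\|_\infty)T=\eps^3/d.
\]
Thus $\mathbb E|X^i_t-Z^i_t|\le2\eps$ on $[0,t_1]$, and $\bar Z:=\sum_i\mu_iZ^i$ satisfies $|y-\bar Z|\le2\eps$ there.

Suppose that $|y-\yr|<\eps$ on $[0,T]$. Then $|\bar Z-\yr|<3\eps$ and $|\bar Z-\bar x|<6\eps$ on $[0,t_1]$, so $t_1=T$ by~\eqref{eq:rigid}. It follows that $\nu\cdot(\bar Z_T-\bar x)>0$. This contradicts $\nu\cdot(Z^i_T-x_i)\le0$.
\end{proof}

The second obstruction concerns the input map. Every $g(u)=Bu$ with $B+B^\top>0$ has the high-gain property of~\cite{Berg21}. At a wall, however, an oblique force may cause the mass to slide in the wrong direction.

\begin{proposition}\label{Prop:matrix}
Let $B\in\R^{n\times n}$ with $B+B^\top>0$ not be a multiple of the identity, and let $\alpha\in C^1([0,1);[1,\infty))$ be a bijection. On every domain $\Omega$ there are admissible data, with constant $\yr$ and $\varphi$, for which the feedback $v=-\alpha(|w|^2)Bw$ leads to $\omega<\infty$.
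\end{proposition}
\begin{proof}
\emph{Step 1}: We construct a test function. Choose a unit vector $\nu$ that is not an eigenvector of $B$, and let $\vartheta\in(0,\pi/2)$ be its angle with $B\nu$. The set of unit vectors $\nu'$ with
\[
 \nu\cdot\nu'>0,\qquad B\nu\cdot\big(\nu-(\nu\cdot\nu')\nu'\big)<0
\]
is open. It contains the bisector of $\nu$ and $B\nu$, since $\cos\vartheta<\cos^2(\vartheta/2)$. Let $x_1,x_2$ maximize $\nu'\cdot x$ on $\Ob$ for two different elements $\nu'$ of this set. Their midpoint $\bar x$ lies in $\conv\Omega$, because otherwise they would lie in a common supporting hyperplane and have the same normal. Fix $\varphi$ with $\overline\B(\bar x,3/\varphi)\subset\conv\Omega$.

Let $\theta:\Ob\to[0,1]$ be a smooth cutoff with $\partial_\nn\theta=0$ on $\partial\Omega$, equal to one near $x_1$ and $x_2$, and supported in the part of the collar where $\nu\cdot\nn>0$. Set $\psi=\theta\,\nu\cdot\pi+(1-\theta)\max_{x\in\Ob}\nu\cdot x$. Then $\partial_\nn\psi=0$ on $\partial\Omega$, and $\psi(x)\ge\nu\cdot x$ with equality at $x_1,x_2$. Moreover, $\nabla\psi(x_i)$ is the tangential part of $\nu$. Hence $\xi:=\frac12(\nabla\psi(x_1)+\nabla\psi(x_2))$ satisfies $B\nu\cdot\xi=-3\gamma$ for some $\gamma>0$.

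\emph{Step 2}: For small $\eta>0$ let $p_0$ have mass $\frac12$ in each ball $\B(x_i,\eta)$, and let $\yr=y(0)+(1-\eta)\nu/\varphi$. These data are admissible. Set $\Lambda(t)=\int_0^t\alpha(|w|^2)\dd s\ge t$. For smooth $f$ with $\partial_\nn f=0$ on $\partial\Omega$ we have
\begin{equation}\label{eq:neu}
 \ddt\int fp=\int\big(c\Delta f+(b+v)\cdot\nabla f\big)p,
\end{equation}
and the modulus of the right-hand side is at most $C_f\dot\Lambda$. Such functions are dense in $C(\Ob)$, so they approximate the components of $x$ and $\nabla\psi$. Therefore, for each $\eps>0$ there is $\Lambda_0>0$ such that, for all small $\eta$,
\[
 |w+\nu|\le\eps\quad\text{and}\quad\Big|\int\nabla\psi\,p-\xi\Big|\le\eps\qquad\text{as long as }\Lambda\le\Lambda_0.
\]
Fix $\eps$ small. Then $\alpha(|w|^2)$ is large at these times, and~\eqref{eq:neu} gives $\ddt\int\psi p\le C-2\gamma\dot\Lambda\le-\gamma\dot\Lambda$. If $\omega=\infty$, then $\Lambda(t)=\Lambda_0$ for some $t$, and
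\[
 \nu\cdot y(t)\le\int\psi\,p(t)\le\nu\cdot y(0)+C\eta-\gamma\Lambda_0.
\]
Hence $|w(t)|\ge1-C\eta+\varphi\gamma\Lambda_0>1$ for small $\eta$, a contradiction.
\end{proof}

\section{A dissipation inequality}\label{Sec:diss}

In this section we consider arbitrary classical solutions, and no constant depends on the solution or on $v$. The first lemma says that a density which is pressed against the wall, but has its mean well inside $\conv\Omega$, carries mass near $\Sigma$.

\begin{lemma}\label{Lem:mass}
For each compact $K\subset\conv\Omega$ there exist $\gamma>0$ and a compact, possibly empty, set $\Sigma_K\subset\Sigma$ with the following property. For each open $U\supset\Sigma_K$ there is $C>0$ such that $y\in K$ implies
\[
 \int_{U\cap\Omega}p\dd x\ge\gamma-Ca.
\]
\end{lemma}
\begin{proof}
Let $\gap(\nu,x)=\max_{x'\in\Ob}\nu\cdot(x'-x)$ and $2\delta=\dist(K,\partial\conv\Omega)$. Define
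\[
 \Sigma_K=\{x\in\partial\Omega\mid\gap(\nn(x),x)\ge\delta\}.
\]
The function $|\nu-m(x)|$ has no zero on the compact set of all $(\nu,x)$ with $|\nu|=1$, $x\in\Ob\setminus U$ and $\gap(\nu,x)\ge\delta$. Hence
\[
 \gap(\nu,x)\le\delta+d\,\mathbf 1_U(x)+C|\nu-m(x)|,\qquad x\in\Ob.
\]
Integrating against $p$ and using $\int\gap(\nu,\cdot)\,p=\gap(\nu,y)\ge2\delta$, we obtain the claim with $\gamma=\delta/d$.
\end{proof}

Near a point with $\kappa<0$, a strong force stretches the mass in one tangential direction, although it may compress it in all others. We isolate this direction by passing to a marginal.

\begin{lemma}\label{Lem:marg}
Let $x_0\in\partial\Omega$ with $\kappa_0:=\kappa(x_0)<0$, and let $\eps>0$. There is an open ball $U$ around $x_0$ with the following property. For all $\theta\in C_c^\infty(U;[0,1])$ and $\eta>0$ there exist a functional $G=G(p)$ and $C>0$ such that $0\le G\le C\log(2M)$ and
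\[
 \dot G\le\frac{\kappa_0}2|v|\int\theta^2p+\eps\int\theta^2\rho^2p+\eta R+C.
\]
\end{lemma}
\begin{proof}
\emph{Step 1}: We define $G$. Let $\tv$ be a unit tangent vector with $\nabla\nn(x_0)\tv=\kappa_0\tv$, and set
\[
 z:=\tv\cdot\nn/\kappa_0,\qquad Y:=\nabla z/|\nabla z|^2
\]
near $x_0$. Then $z(x_0)=0$ and $\nabla z(x_0)=Y(x_0)=\tv$. Both $\nabla z$ and $Y$ are orthogonal to $\nn$, and hence to $m$. Define $\eps_1>0$ by $9\eps_1^2=2c\eps$. Choose $U$ so small that $z$ and $h$ are part of a smooth coordinate system on $U\cap\Ob$ and that
\[
 |z|\le\tfrac12,\qquad|\nabla z-\tv|\le\eps_1,\qquad|\nabla z-Y|\le\eps_1\qquad\text{on }U\cap\Ob.
\]
For $f\in C(\Ob)$ with support in $U$, define $Pf$ by $\int_\R\psi\,Pf\dd s=\int\psi(z)f$ for all $\psi\in C(\R)$. In our coordinates, $P$ is integration with a smooth weight over the remaining variables, which range over a fixed half-space. Thus $P$ is bounded in $L^1$ and in $L^\infty$, and it preserves continuous differentiability. Since $Y\cdot\nabla z=1$ and $Y\cdot\nn=0$, integration by parts gives
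\begin{equation}\label{eq:P}
 (Pf)'=P\div(fY)\qquad\text{for }f\in C^1(\Ob)\text{ with support in }U.
\end{equation}
With $\mu:=\eta/|\kappa_0|$ we set
\[
 q:=P(\theta^2p),\qquad\ell:=\log(1+q/\mu),\qquad G:=\int_\R\int_0^{q(s)}\log(1+\sigma/\mu)\dd\sigma\dd s.
\]
We have $\|q\|_\infty\le C\|p\|_\infty$. By~\eqref{eq:P} and Lemma~\ref{Lem:basic}\,(iii), also $\|q\|_\infty\le\|q'\|_1\le CR$. As $\|q\|_1\le1$, it follows that $0\le G\le\|\ell\|_\infty\le C\log(2M)$. We further record that
\begin{equation}\label{eq:F}
 \int\ell'(z)^2\theta^2p=\int_\R\frac{(q')^2q}{(\mu+q)^2}\dd s\le\int_\R\ell'q'\dd s=:F.
\end{equation}

\emph{Step 2}: We decompose the derivative. By the boundary condition in~\eqref{eq:FP},
\begin{equation}\label{eq:Gdot}
 \dot G=\int\ell(z)\theta^2\dot p=\int\ell(z)\,\nabla(\theta^2)\cdot J+\int\ell'(z)\,\theta^2\,\nabla z\cdot J.
\end{equation}
The first term on the right is at most $C\log(2R)(1+\sqrt D)\le\frac\eta2R+C$. For the second term we use $\nabla z\cdot v=|v|\nabla z\cdot(\nu-\nn)$, $\tv\cdot\nn=\kappa_0z$ and $c\nabla p=p(v-j)$. These identities give
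\begin{align*}
 \nabla z\cdot J&=p\,\big(\tv\cdot v-\kappa_0|v|z\big)-c\,Y\cdot\nabla p+p\,r,\\
 r&:=\nabla z\cdot b+|v|(\nabla z-\tv)\cdot(\nu-\nn)-(\nabla z-Y)\cdot\big(|v|(\nu-m)-j\big).
\end{align*}
By~\eqref{eq:m} we have $|r|\le C+3\eps_1\rho$.

\emph{Step 3}: We estimate the three resulting contributions to~\eqref{eq:Gdot}. Observe that $\ell'q=(q-\mu\ell)'$ and $q-\mu\ell\ge\frac12(q-\mu)$, and that $q$ and $\ell$ are supported in $[-\frac12,\frac12]$. The first contribution is therefore
\[
 \int_\R\ell'q\,\big(\tv\cdot v-\kappa_0|v|s\big)\dd s=\kappa_0|v|\int_\R(q-\mu\ell)\dd s\le\frac{\kappa_0}2|v|\int\theta^2p+\frac\eta2|v|.
\]
Note that the direction of $v$ has dropped out. By~\eqref{eq:P}, \eqref{eq:F} and $|\div(\theta^2Y)|\le C\theta$, the second contribution is
\[
 -c\int\ell'(z)\,\theta^2\,Y\cdot\nabla p=-cF+c\int\ell'(z)\,p\div(\theta^2Y)\le-cF+C\sqrt F.
\]
By~\eqref{eq:F}, the third is at most $\sqrt F\big(C+3\eps_1(\int\theta^2\rho^2p)^{1/2}\big)$. Young's inequality bounds the sum of the last two by $C+\frac{9\eps_1^2}{2c}\int\theta^2\rho^2p$, which completes the proof.
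\end{proof}

\begin{proposition}\label{Prop:diss}
Assume that $\kappa<0$ on $\Sigma$. For each compact $K\subset\conv\Omega$ and each $A>0$ there exist a functional $\cW=\cW(p)$ and $C>0$ such that $cH\le\cW\le C\log(2M)$ and
\[
 \dot\cW\le v\cdot\dot y-A|v|-\tfrac12D+C\qquad\text{whenever }y(t)\in K.
\]
\end{proposition}
\begin{proof}
Take $\gamma$ and $\Sigma_K$ from Lemma~\ref{Lem:mass}, and choose $\lambda>0$ with $\kappa\le-2\lambda$ on $\Sigma_K$. Set $A_1=(A+1)/(\lambda\gamma)$ and define $\eps$ by $A_1(C_0+2)\eps=\frac14$. Cover $\Sigma_K$ by finitely many balls $U_i$ from Lemma~\ref{Lem:marg} with centers in $\Sigma_K$. Choose $\theta_i\in C_c^\infty(U_i;[0,1])$ such that $\sum_i\theta_i^2\le1$, with equality on an open set $U\supset\Sigma_K$. Choose $\eta_i>0$ with $\sum_i\eta_i\le\eps$, and let $G_i$ be the corresponding functionals. If $\Sigma_K=\emptyset$, then all sums and $U$ are empty. Lemmas~\ref{Lem:marg}, \ref{Lem:mass} and~\ref{Lem:basic}\,(ii) yield
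\[
 \sum\nolimits_i\dot G_i\le-\lambda|v|(\gamma-Ca)+(C_0+1)\eps R+C\le-\lambda\gamma|v|+(C_0+2)\eps R+C,
\]
where we have used $|v|a\le\sqrt{C_0R}$. By Lemma~\ref{Lem:basic}\,(i), $\cW:=cH+A_1\sum_iG_i$ has the required properties.
\end{proof}

\section{Funnel control}\label{Sec:fun}

For $g(u)=\beta u$, the controller~\eqref{eq:con} produces a force of the form
\begin{equation}\label{eq:k}
 v=-k(|w|^2)\,w,\qquad k\in C^1([0,1);\R).
\end{equation}
Let $\Psi(s)=\frac12\int_0^sk(\sigma)\dd\sigma$. We assume that there are $C_k>0$ and a sequence $s_i\to1$ such that
\begin{equation}\label{eq:K}
 -C_k\le\Psi\le C_k(1+|k|)\ \text{ on }[0,1),\qquad k(s_i)\to\infty,\qquad\max_{[0,s_i]}|k|\le C_kk(s_i).
\end{equation}
This holds for every positive, increasing and unbounded $k$. It also holds for $k=-\beta\,N\circ\alpha$ with $N(s)=s\cos s$, $\alpha(s)=1/(1-s)$ and any $\beta\ne0$. Indeed, in this case $\Psi(s)=-\frac\beta2\int_1^{\alpha(s)}r^{-1}\cos r\dd r$ is bounded, and we may choose $s_i$ with $\cos\alpha(s_i)=-\operatorname{sgn}\beta$.

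For admissible data, $\ddt\Psi(|w|^2)=-v\cdot\dot w$ and~\eqref{eq:K} imply that, almost everywhere,
\begin{equation}\label{eq:supply}
 v\cdot\dot y+\frac{\rm d}{{\rm d}t}\frac{\Psi(|w|^2)}\varphi=v\cdot\dyr-\frac{\dot\varphi}{\varphi^2}\big(v\cdot w+\Psi(|w|^2)\big)\le C_1(1+|v|).
\end{equation}
We can now prove the main result.

\begin{theorem}\label{Thm:main}
Assume that $\kappa<0$ on $\Sigma$ and that $k$ satisfies~\eqref{eq:K}. For all admissible data, the closed-loop system~\eqref{eq:FP},~\eqref{eq:k} has a unique solution on $\R_{\ge0}$, and
\begin{enumerate}
\item $v$, $\dot y$ and $\|p\|_\infty$ are bounded on $\R_{\ge0}$,
\item $\sup_{t\ge0}\varphi(t)|y(t)-\yr(t)|<1$.
\end{enumerate}
The bounds depend on the data only through $K$, $|w(0)|$ and upper bounds for $\|p_0\|_\infty$, $|\dyr|$, $1/\varphi$ and $|\dot\varphi|/\varphi^2$.
\end{theorem}
\begin{proof}
Consider the maximal solution from Lemma~\ref{Lem:local}. It satisfies $y(t)\in K$ on $[0,\omega)$. All constants below depend on the data only as stated.

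\emph{Step 1}: We bound the entropy. Take $\cW$ from Proposition~\ref{Prop:diss} with $A=C_1+1$, and set $E=\cW+\Psi(|w|^2)/\varphi$. By~\eqref{eq:K} and~\eqref{eq:supply},
\[
 \dot E\le-\tfrac12R+C,\qquad-C\le E\le CR.
\]
Since $M\le1+\|p\|_\infty$, we also have $\limsup_{t\to0}E(t)\le C$. Gr\"onwall's lemma shows that $E$ is bounded. Consequently,
\[
 H(t)\le C,\qquad\int_s^tR\dd\sigma\le C(1+t-s),\qquad0<s<t<\omega.
\]

\emph{Step 2}: We bound $\|p\|_{2n}$. By Step~1 the densities $p(t)$ are uniformly integrable, so there is $h_1>0$ such that the set $\{h\ge h_1\}$ always carries mass at least $\frac12$. Then $a\ge1/C$ by~\eqref{eq:m}, and Lemma~\ref{Lem:basic}\,(ii) gives $|v|^2\le CR$. Thus
\begin{equation}\label{eq:L2}
 \int_s^t|v|^2\dd\sigma\le C(1+t-s).
\end{equation}
Let $f=p^n$. Testing~\eqref{eq:FP} with $p^{2n-1}$, we obtain
\[
 \ddt\|f\|_2^2\le-c\|\nabla f\|_2^2+C(1+|v|^2)\|f\|_2^2.
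\]
By Ehrling's lemma, $\|f\|_2^2\le\delta\|\nabla f\|_2^2+C_\delta\|f\|_1^2$ for each $\delta>0$. As $\|p\|_1=1$, interpolation gives $\|f\|_1\le\|f\|_2^\vartheta$ for some $\vartheta<1$. Hence, for each $\Lambda>0$,
\[
 \ddt\|f\|_2^2\le\big(C(1+|v|^2)-\Lambda\big)\|f\|_2^2+C_\Lambda,
\]
with $C$ independent of $\Lambda$. For large $\Lambda$, Gr\"onwall's lemma and~\eqref{eq:L2} yield $\|p(t)\|_{2n}\le C$ on $[0,\omega)$.

\emph{Step 3}: We show that the force of the wall is sublinear in the input. Let $V(t)=1+\max_{[0,t]}|v|$ and apply~\eqref{eq:duh} with $\tau=\min\{t,V(t)^{-2}\}$. The first term is at most $\|p_0\|_\infty$ if $\tau=t$, and at most $C\tau^{-1/4}=C\sqrt{V(t)}$ otherwise. The second term is at most $C\sqrt{V(t)}$. Together with~\eqref{eq:y} this gives
\begin{equation}\label{eq:wall}
 \|p(t)\|_\infty+|\dot y(t)-v(t)|\le C\sqrt{V(t)}.
\end{equation}

\emph{Step 4}: By~\eqref{eq:wall} we have, almost everywhere,
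\[
 \frac1{2\varphi}\frac{\rm d}{{\rm d}t}|w|^2=w\cdot(\dot y-\dyr)+\frac{\dot\varphi}{\varphi^2}|w|^2\le-k(|w|^2)|w|^2+C_2\sqrt V.
\]
Choose $i$ with $s_i>|w(0)|^2$ and $k(s_i)s_i>C_2\sqrt{1+C_kk(s_i)}$. Suppose that there is a first time $t_1$ with $|w(t_1)|^2=s_i$. Then $V(t_1)\le1+C_kk(s_i)$, so $|w|^2$ is strictly decreasing near $t_1$, which is impossible. Therefore $|w|^2<s_i$ on $[0,\omega)$, and $\omega=\infty$. This proves~(ii), and~(i) follows from~\eqref{eq:k} and~\eqref{eq:wall}.
\end{proof}

Since the bounds do not deteriorate as the funnel becomes narrow, we also obtain exact tracking.

\begin{corollary}\label{Cor:exact}
Assume that $\kappa<0$ on $\Sigma$. Let $p_0$ be a bounded probability density, and let $\yr\in W^{1,\infty}(\R_{\ge0};\R^n)$ take values in a compact subset of $\conv\Omega$, with $\yr(0)=\int x\,p_0$. Then there is exactly one $v\in L^\infty_{\rm loc}(\R_{\ge0};\R^n)$ for which the solution of~\eqref{eq:FP} satisfies $y=\yr$. Moreover, $v$ and $p$ are bounded.
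\end{corollary}
\begin{proof}
Apply Theorem~\ref{Thm:main} with $k(s)=1/(1-s)$ and $\varphi\equiv i$ for large $i\in\mathbb N$. The resulting $v_i$ and $p_i$ are bounded uniformly in $i$. By the energy estimate and the Aubin-Lions lemma, along a subsequence $v_i\to v$ weakly$^*$ in $L^\infty$, and $p_i\to p$ weakly in $L^2(0,T;W^{1,2}(\Omega))$ and strongly in $L^2((0,T)\times\Omega)$ for each $T$. The limit solves~\eqref{eq:FP}, and $y=\yr$.

For two solutions with the same output,~\eqref{eq:y} and the trace inequality give $|v-\tilde v|^2\le\delta\|\nabla(p-\tilde p)\|_2^2+C_\delta\|p-\tilde p\|_2^2$ for each $\delta>0$. Uniqueness then follows from~\eqref{eq:stab} and Gr\"onwall's lemma.
\end{proof}

Next we allow the curvature to vanish. We say that $\Omega$ is \emph{convex with strictly convex holes}, if $\Omega=\Omega_0\setminus(O_1\cup\dots\cup O_l)$ with $l\ge0$, where $\Omega_0$ is convex and open and the $O_i\subset\Omega_0$ are disjoint compact convex sets whose boundaries contain no line segment. The curvature of a hole may vanish to infinite order, so Lemma~\ref{Lem:marg} is not available. We use a steeper gain and compare two independent copies of the process instead.

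\begin{theorem}\label{Thm:holes}
Let $\Omega\subset\R^n$ be convex with strictly convex holes. Then the feedback~\eqref{eq:k} with $k(s)=(1-s)^{-2}$ is feasible for all admissible data with bounded $\varphi$.
\end{theorem}
\begin{proof}
\emph{Step 1}: We derive a weighted energy estimate. Here $\Psi(s)=s/(2-2s)$, so $k=(1+2\Psi)^2$ and $\Psi(|w|^2)^2\le|v|$. Let $E=cH+\Psi(|w|^2)/\varphi+C$, with the constant chosen such that $E\ge1+\Psi(|w|^2)/\varphi$. It suffices to show that $E$ is bounded on $(0,\omega)$. Lemma~\ref{Lem:basic} and~\eqref{eq:supply} give
\begin{equation}\label{eq:E}
 \dot E\le-\tfrac12R+C(1+|v|),\qquad1+|v|\le CE^2,\qquad E^2\le C\big(|v|+\sqrt R\big).
\end{equation}
Thus $\ddt(1/E)\ge R/(2E^2)-C$. From $a\le2$ and $|v|a\le\sqrt{C_0R}$ we get $aE^2\le C\sqrt R$, and hence $|v|a^2\le CR/E^2$. It follows that
\begin{equation}\label{eq:weighted}
 \int_{t-\tau}^t|v|a^2\dd s\le C\big(\tau+1/E(t)\big),\qquad0<\tau<t<\omega.
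\end{equation}

\emph{Step 2}: Suppose that $E$ is unbounded. We show that mass concentrates at a point of a hole. There are times $t_i\to\omega$ at which~\eqref{eq:E} holds and $\dot E>0$, such that $E(t_i)\to\infty$. At these times $R\le C(1+|v|)$, so $|v(t_i)|\to\infty$ and $a(t_i)\to0$. Along a subsequence, $\nu(t_i)\to\nu^*$ and $p(t_i)\dd x$ converges weakly to a probability measure $\mu$. This measure has its mean in $K$ and is supported in $\{x\in\partial\Omega\mid\nn(x)=\nu^*\}$. The points of this set on $\partial\Omega_0$ maximize $\nu^*\cdot x$, so they cannot carry all of $\mu$. By strict convexity, the boundary of each hole contains only one point of the set. Hence $\mu$ has an atom, of mass $\gamma>0$, on the boundary of some hole $O$.

\emph{Step 3}: We introduce a tangential distance. Let $x,x'$ lie in a thin collar of $\partial O$ in $\Ob$, and let primes denote evaluation at $x'$. Set $Q=|x-x'|^2-(h-h')^2$. Using $x=\pi-h\nn$, we compute
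\begin{align*}
 Q&=|\pi-\pi'|^2+hh'|\nn-\nn'|^2+2h\,\nn\cdot(\pi'-\pi)+2h'\,\nn'\cdot(\pi-\pi'),\\
 \nabla_xQ&=2\big(\pi-\pi'-h'(\nn-\nn')\big),\qquad\Delta_xQ=2(n-1)-2(h-h')\Delta h,
\end{align*}
and symmetrically in $x'$. Convexity of $O$ gives $\nn\cdot(\pi'-\pi)\ge0$ and $\nn'\cdot(\pi-\pi')\ge0$. Hence $|\pi-\pi'|\le\sqrt Q$ and $|\nn-\nn'|\le C\sqrt Q$. Let $\nabla$ and $\Delta$ act on all $2n$ variables. If the collar is thin enough, then
\begin{equation}\label{eq:Q}
 \Delta Q\ge3,\qquad|\nabla Q|^2\le12Q,\qquad\nn\cdot\nabla_xQ\le0,\qquad\nn'\cdot\nabla_{x'}Q\le0.
\end{equation}
Furthermore, $\nabla_xQ+\nabla_{x'}Q=2(h-h')(\nn-\nn')$ is orthogonal to $\frac12(\nn+\nn')$. By~\eqref{eq:m} this implies
\begin{equation}\label{eq:Qv}
 \big|\nu\cdot(\nabla_xQ+\nabla_{x'}Q)\big|\le C\sqrt Q\,\big(|\nu-m|^2+|\nu-m'|^2\big).
\end{equation}

\emph{Step 4}: We exclude the atom. Fix $0<\tau<\min\{1,\omega\}$ and let $\eps=\tau^{3/2}$. For large $i$ and $t\in[t_i-\tau,t_i]$ define
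\[
 \sigma=\eps+12c(t_i-t),\qquad\phi=(\eps/\sigma)^{1/4}e^{-Q/\sigma}.
\]
Then $0\le\phi\le1$ and $\phi\sqrt Q/\sigma\le\eps^{-1/2}$. By~\eqref{eq:Q}, the outward normal derivatives of $\phi$ on $\partial O$ are nonnegative, and
\[
 \partial_t\phi+c\Delta\phi=c\,\phi\Big(\frac{3-\Delta Q}\sigma+\frac{|\nabla Q|^2-12Q}{\sigma^2}\Big)\le0.
\]
Let $\chi:\Ob\to[0,1]$ be smooth, supported in the collar and equal to one near $\partial O$. By~\eqref{eq:m}, $|\nabla\chi|\le C|\nu-m|^2$. Set $\Phi(t)=\iint\phi\,\chi\chi'\,pp'\dd x\dd x'$. We differentiate and integrate by parts. The boundary terms are nonpositive, so
\[
 \dot\Phi\le\iint\Big[\big(\partial_t+c\Delta+(b+v)\cdot\nabla_x+(b'+v)\cdot\nabla_{x'}\big)(\phi\chi\chi')\Big]\,pp'\dd x\dd x'\le C\eps^{-1/2}\big(1+|v|a^2\big).
\]
Here the terms that contain $v$ are estimated by~\eqref{eq:Qv} and the bound on $\nabla\chi$, and the others by $|\nabla\phi|\le C\eps^{-1/2}$. With~\eqref{eq:weighted} we arrive at
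\[
 \Phi(t_i)\le\Big(\frac\eps{12c\tau}\Big)^{1/4}+C\eps^{-1/2}\big(\tau+1/E(t_i)\big).
\]
As $i\to\infty$, the left-hand side tends to $\iint e^{-Q/\eps}\chi\chi'\dd\mu\dd\mu\ge\gamma^2$. Thus $\gamma^2\le C\tau^{1/8}$ with $C$ independent of $\tau$, which is false for small $\tau$.
\end{proof}

In the plane, Theorems~\ref{Thm:trap} and~\ref{Thm:holes} leave no gap.

\begin{corollary}\label{Cor:plane}
For $n=2$ the following statements are equivalent:
\begin{enumerate}
\item For all admissible data with bounded $\varphi$ there is $v\in L^\infty_{\rm loc}(\R_{\ge0};\R^2)$ such that $|w(t)|<1$ for all $t\ge0$.
\item The feedback $v=-w/(1-|w|^2)^2$ is feasible for all admissible data with bounded $\varphi$.
\item $\Omega$ is convex with strictly convex holes.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{Thm:holes} shows that (iii) implies (ii), and clearly (ii) implies (i). Assume~(i). By Theorem~\ref{Thm:trap}, the set $\{\kappa<0\}$ is dense in $\Sigma$. So $\kappa\le0$ on $\Sigma$, and $\Sigma$ contains no segment. The boundary of $\Omega$ consists of one outer and finitely many inner simple closed curves. The inner curves lie in $\Sigma$. Their curvature does not change sign, so they bound convex sets, which are strictly convex.

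Suppose that the outer curve meets $\Sigma$. It is not contained in $\Sigma$, so we may consider an endpoint of a maximal open arc in $\Sigma$. The tangent at this point supports $\Omega$. In suitable coordinates, the arc starts as the graph of a function $f\le0$ with $f(0)=f'(0)=0$, and $\Omega$ lies below it. Now $\kappa\le0$ means $f''\ge0$, so $f=0$. Then a part of the arc lies on a supporting line, and hence not in $\Sigma$, a contradiction. Therefore the outer curve is the boundary of $\conv\Omega$.
\end{proof}

\section{Some examples}\label{Sec:ex}

If $\Omega$ is convex, then $\Sigma=\emptyset$. If finitely many disjoint closed balls inside $\Omega$ are removed, then $\Sigma$ consists of their boundaries, and $\kappa=-1/r$ on a sphere of radius $r$. For the solid torus
\[
 \Omega=\big\{x\in\R^3\ \big|\ (\varrho-2)^2+x_3^2<1\big\},\qquad\varrho=\sqrt{x_1^2+x_2^2},
\]
we have $\Sigma=\{x\in\partial\Omega\mid\varrho<2\}$. There the principal curvatures are $1$ and $(\varrho-2)/\varrho<0$. Theorem~\ref{Thm:main} and Corollary~\ref{Cor:exact} apply in all these cases. In particular, the mean can be led through the hole of the torus, which the process itself never visits.

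Now let $\Omega$ be the disc $\B(0,3)\subset\R^2$ with the hole $\{x_1^4+x_2^4\le1\}$ removed. The curvature vanishes at four points of $\Sigma$, and feasibility follows from Theorem~\ref{Thm:holes}. If the hole is modified so that its boundary contains a segment, however short, then Theorem~\ref{Thm:trap} provides a smooth reference that no input can track within the given funnel.

Finally, let $\Omega\subset\R^2$ be simply connected and not convex. The last argument in the proof of Corollary~\ref{Cor:plane} shows that $\kappa>0$ somewhere on $\Sigma$. By Theorem~\ref{Thm:trap}, tracking then fails even for some funnel that lies entirely in $\Omega$.

\begin{thebibliography}{99}
\bibitem{Banc71} T.~F. Banchoff, \emph{The two-piece property and tight $n$-manifolds-with-boundary in $E^n$}, Trans. Amer. Math. Soc., 161 (1971), pp.~259--267.
\bibitem{Berg21} T.~Berger, \emph{Funnel control of the Fokker-Planck equation for a multi-dimensional Ornstein-Uhlenbeck process}, SIAM J. Control Optim., 59 (2021); arXiv:2005.13377.
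\bibitem{BergIlch21} T.~Berger, A.~Ilchmann, and E.~P. Ryan, \emph{Funnel control of nonlinear systems}, Math. Control Signals Systems, 33 (2021), pp.~151--194.
\bibitem{BergNusk22} T.~Berger and F.~N\"uske, \emph{Funnel control for Langevin dynamics}, arXiv:2211.07232.
\bibitem{BreiKuni18} T.~Breiten, K.~Kunisch, and L.~Pfeiffer, \emph{Control strategies for the Fokker-Planck equation}, ESAIM Control Optim. Calc. Var., 24 (2018), pp.~741--763.
\bibitem{ChewStro24} S.~Chewi and A.~J. Stromme, \emph{The ballistic limit of the log-Sobolev constant equals the Polyak-{\L}ojasiewicz constant}, arXiv:2411.11415.
\bibitem{DreyHuth15} W.~Dreyer, R.~Huth, A.~Mielke, J.~Rehberg, and M.~Winkler, \emph{Global existence for a nonlocal and nonlinear Fokker-Planck equation}, Z. Angew. Math. Phys., 66 (2015), pp.~293--315.
\bibitem{EberNiet17} S.~Eberle, B.~Niethammer, and A.~Schlichting, \emph{Gradient flow formulation and longtime behaviour of a constrained Fokker-Planck equation}, Nonlinear Anal., 158 (2017), pp.~142--167.
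\bibitem{IlchRyan02} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, \emph{Tracking with prescribed transient behaviour}, ESAIM Control Optim. Calc. Var., 7 (2002), pp.~471--493.
\bibitem{LSU68} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, AMS, Providence, RI, 1968.
\bibitem{LionSzni84} P.-L. Lions and A.-S. Sznitman, \emph{Stochastic differential equations with reflecting boundary conditions}, Comm. Pure Appl. Math., 37 (1984), pp.~511--537.
\bibitem{Pema90} R.~Pemantle, \emph{Nonconvergence to unstable points in urn models and stochastic approximations}, Ann. Probab., 18 (1990), pp.~698--712.
\bibitem{Shah17} S.~Shahrokhi, L.~Lin, C.~Ertel, M.~Wan, and A.~T. Becker, \emph{Steering a particle swarm using global inputs and swarm statistics}, arXiv:1706.02162.
\bibitem{Tana79} H.~Tanaka, \emph{Stochastic differential equations with reflecting boundary condition in convex regions}, Hiroshima Math. J., 9 (1979), pp.~163--177.
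\bibitem{Wink10} M.~Winkler, \emph{Aggregation vs. global diffusive behavior in the higher-dimensional Keller-Segel model}, J. Differential Equations, 248 (2010), pp.~2889--2905.
\end{thebibliography}

\end{document}
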